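# Optimization on Sobolev Mapping Spaces with Defects: Random Retractions, Strong Convergence, and a Łojasiewicz–Simon Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a strictly feasible descent method for quadratic elastic energies on $H^1(\Omega;N)$, where $\Omega$ has any dimension $d\ge2$ and $N$ is compact and simply connected. This covers the Oseen–Frank model with arbitrary positive elastic constants, whose feasible set is not a Hilbert manifold. Each iteration approximately solves a fixed number of convex problems and applies a retraction, which may be random. From every initial guess, the iterates are precompact in the strong $H^1$ topology. Every accumulation point is a stationary critical point that is smooth outside a set of dimension less than $d-2$. For harmonic maps from a three-dimensional domain into $\mathbb S^2$, we also prove a Łojasiewicz–Simon inequality on a full $H^1$ neighborhood of every minimizer, with point defects allowed and without a nondegeneracy assumption. Hence, for all smooth boundary data, every initial guess of nearly minimal energy leads to a single global minimizer at an algebraic or linear rate. On convex domains, the rate is linear for a dense set of boundary data.

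**Keywords:** Riemannian optimization, feasible methods, liquid crystals, harmonic maps, point defects, Palais–Smale condition, Łojasiewicz–Simon inequality

**AMS subject classifications:** 65K10, 58E20, 90C48, 49M37, 35B65, 76A15.

## 1 Introduction

### 1.1 Model

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain. Let $N\subset\mathbb R^n$ be a compact, connected, simply connected smooth submanifold without boundary, and let $g:\partial\Omega\to N$ be smooth. Writing $B$ for the trace operator, we study

$$
\min_{u\in\mathcal M^B}J(u):=\int_\Omega W(u,\nabla u),\qquad \mathcal M^B:=H^1(\Omega;N)\cap\{u\mid Bu=g\}.\tag{1.1}
$$

Here $W(y,F)=\frac12A(y)F:F$, and $A(y)$ is a symmetric positive definite operator on $\mathbb R^{n\times d}$ that depends smoothly on $y\in N$. The minimum value is denoted by $J_{\min}$.

### 1.2 Applications

The first example is the Oseen–Frank model of nematic liquid crystals, with $d=3$ and $N=\mathbb S^2$. For elastic constants $k_1,k_2,k_3>0$ and $k_0=\min_ik_i$, its energy agrees on $\mathcal M^B$, up to an additive constant, with (1.1) for

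$$
2W=k_0|\nabla u|^2+(k_1-k_0)(\operatorname{div}u)^2+(k_2-k_0)(u\cdot\operatorname{curl}u)^2+(k_3-k_0)|u\times\operatorname{curl}u|^2;
$$

see [13]. The second example is the Dirichlet energy $W=\frac12|\nabla u|^2$, whose critical points are harmonic maps. We call the Dirichlet energy with $d=3$ and $N=\mathbb S^2$ the *one-constant model*. It is also the exchange energy of micromagnetics. Its minimizers can have point defects, such as the hedgehog $x/|x|$.

### 1.3 Related Works

Song, Xue, Yuan, and Yue [25] developed strictly feasible methods on the intersection of a Hilbert submanifold with an affine subspace. Their methods use the projection-induced gradient $PP^*\operatorname{grad}J$ and uniform estimates for a retraction. Liquid crystals and micromagnetics are their stated reasons for insisting on feasibility. Their hypotheses hold for elastic rods [26], but the verification uses the embedding $H^1\subset L^\infty$, which fails for $d\ge2$.

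For the one-constant model, Alouges [3] introduced a feasible energy-decreasing iteration and proved that a subsequence converges weakly to a weakly harmonic map. Bartels [4] treated its finite element version, and [5] gives a recent scheme based on pointwise projection of unconstrained increments. Weakly harmonic maps can be discontinuous everywhere [20]. The heat flow of Chen and Struwe [8] gives partial regularity for the Dirichlet energy, through infeasible penalized approximations. For the full Oseen–Frank energy, Bouck and Nochetto [6] proved convergence of discrete *global* minimizers, and noted that their argument does not give convergence of discrete critical points.

Partial regularity of minimizers is due to Schoen and Uhlenbeck [22, 23] for the Dirichlet energy and to Hardt, Kinderlehrer, and Lin [13, 14] for liquid crystals. The averaged projections of [14, 15], and their use in proving Caccioppoli inequalities, are the starting point of our construction.

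Łojasiewicz–Simon inequalities are known near smooth harmonic maps, in topologies stronger than $H^1$ [24, 10], and near certain bubble trees on surfaces [21, 27]. Families of harmonic maps with fixed singular sets were studied by Hardt and Mou [16].

### 1.4 Motivation

Three difficulties prevent the theory of [25] from applying to (1.1).

First, the Taylor remainder of $J$ along the usual retraction with increment $w$ contains $\int|w|^2|\nabla u|^2$. This term is not bounded by a multiple of $\int|\nabla w|^2$ on sublevel sets.

Second, energy can concentrate, so a vanishing gradient does not give strong convergence.

Third, the Riemannian gradient does not detect the force on a defect. On the unit ball with $g(x)=x$, there is a weakly harmonic map whose only singularity is any prescribed point [19], while the minimizer is $x/|x|$. Each of these maps is a fixed point of every gradient method.

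Our aim is to remove all three difficulties while keeping the iterates feasible and the subproblems convex.

### 1.5 Roadmap

We first construct a random operation, called *melting*, which collapses a map to a constant on a random level set of a cutoff function. Its expected energy contains a negative term that absorbs $\int|w|^2|\nabla u|^2$. Composing it with the usual retraction gives a quadratic upper bound with one constant on all of $\mathcal M^B$ (Theorem 3.1). Tangent steps, melting, and deformations of the domain each have a convex model. The largest decrease that these models predict is our criticality measure $\chi$, which plays the role of the squared gradient norm.

Second, we prove a Caccioppoli inequality for the difference of two arbitrary maps, with $\chi$ as an error term (Theorem 4.1). It yields the Palais–Smale condition for $\chi$ and the partial regularity of its zeros.

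Third, for the one-constant model, we prove that

$$
|J(u)-J(u_*)|^{2-2\theta}\le C\chi(u)
$$

for some $\theta\in(0,\frac12]$ and all $u\in\mathcal M^B$ in an $H^1$ neighborhood of any minimizer $u_*$ (Theorem 5.1). Maps in such a neighborhood can have displaced defects and infinitely many additional ones.

Last, we derive the algorithm and our two main convergence results. Theorem 6.1 gives strong precompactness, stationarity, and partial regularity for (1.1) from every initial guess. Theorem 6.2 gives convergence of the whole sequence, with rates, for the one-constant model.

### 1.6 Organization

Section 2 collects notation and cited results. Section 3 constructs the retractions. Sections 4 and 5 establish compactness and the Łojasiewicz–Simon inequality. Section 6 presents the algorithm and its convergence analysis, and Section 7 concludes.

### 1.7 Remark

The results are at the function-space level, and the Dirichlet condition is the only affine constraint. We do not treat discretization, and the constants are not optimized for computation. For initial guesses of arbitrary energy, convergence of the *whole* sequence is proved only under the condition in Theorem 6.2(1).

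## 2 Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and $W[u]:=W(u,\nabla u)$. The positive constants $c,C$ may change from line to line.

**First variations.** Let $P_y$ be the orthogonal projection onto $\mathrm T_yN$, acting on matrices column by column. For $\xi\in H^1_0\cap L^\infty$, the derivative of $J$ in the direction $P_u\xi$ is

$$
\mathcal L_u(\xi):=\int A(u)\nabla u:\nabla(P_u\xi)+\partial_yW(u,\nabla u)[P_u\xi]
=\int\mathsf A(u)\nabla u:\nabla\xi+\mathsf C(u)[\nabla u,\nabla u]\cdot\xi.\tag{2.1}
$$

The second form uses $P_u\nabla u=\nabla u$. Here $\mathsf A(y)=P_yA(y)P_y+I-P_y$ is positive definite, $\mathsf C(y)$ is bilinear, and both are smooth in $y$. In the one-constant model,

$$
\mathcal L_u(\xi)=\int\nabla u:\nabla\xi-|\nabla u|^2\,u\cdot\xi.\tag{2.2}
$$

The stress tensor is $T_u:=W[u]I-(\nabla u)^\top A(u)\nabla u$. We call $u$ a *stationary critical point* if $\mathcal L_u=0$ and $\operatorname{div}T_u=0$ in distributions.

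**Averaged projections.** We use the following result from [15, Lemma 6.1 and the proof of Theorem 6.2]. There are maps $\pi_a$ into $N$, indexed by a uniformly distributed point $a$ of a small ball in $\mathbb R^n$, with $\pi_a=\mathrm{id}$ on $N$. If $v\in H^1$ takes values in the convex hull of $N$ and $Bv=g$, then

$$
\pi_a(v)\in\mathcal M^B\ \text{ for a.e. }a,\qquad \mathbb E_a|\nabla\pi_a(v)|^2\le C(N)|\nabla v|^2\ \text{ a.e. in }\Omega.\tag{2.3}
$$

In particular, $\mathcal M^B\neq\emptyset$. For $N=\mathbb S^2$, one may take $|a|<\frac12$ and let $\pi_a(y)$ be the point where the ray from $a$ through $y$ meets the sphere. Simple connectedness is used only through (2.3).

**Harmonic maps.** Set $\Theta_u(x,r):=r^{2-d}\int_{B_r(x)}|\nabla u|^2$. We use three known facts.

- **(H1)** For a stationary harmonic map, $\Theta_u(x,r)$ is nondecreasing in $r$. If it is constant, then $u$ is homogeneous of degree zero about $x$ [17].
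- **(H2)** A nonconstant smooth harmonic map $h:\mathbb S^2\to\mathbb S^2$ satisfies $\int_{\mathbb S^2}|\nabla h|^2\ge8\pi$ [17].
- **(H3)** A minimizer $u_*$ of the one-constant model is smooth on $\overline\Omega\setminus\Sigma$ and analytic in $\Omega\setminus\Sigma$, where $\Sigma=\{p_1,\dots,p_K\}\subset\Omega$ is finite and possibly empty [22, 23]. Its tangent maps are $Z_i(x)=R_i\frac{x-p_i}{|x-p_i|}$ with $R_i\in O(3)$, and these maps are themselves minimizing [7]. They are approached at a power rate [24, 12]. With interior estimates, this gives some $\mu_0>0$ such that

$$
|\nabla^l(u_*-Z_i)|\le C|x-p_i|^{\mu_0-l}\quad\text{near }p_i,\qquad 0\le l\le3.\tag{2.4}
$$

We say that $u_*\in\mathcal M^B$ is a *harmonic map with simple defects* if it is smooth and harmonic on $\overline\Omega\setminus\Sigma$ for a finite set $\Sigma\subset\Omega$ and satisfies (2.4). It need not be a minimizer.

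**Truncations.** For $\varepsilon\in(0,1)$, put $\delta(\varepsilon):=\varepsilon\exp(-1/\varepsilon)$ and $\tau_\varepsilon(s):=\min\{1,(\varepsilon\log(\varepsilon/s))_+\}$. Then

$$
\tau_\varepsilon=1\text{ on }[0,\delta(\varepsilon)],\qquad\tau_\varepsilon=0\text{ on }[\varepsilon,\infty),\qquad|s\tau_\varepsilon'(s)|\le\varepsilon.\tag{2.5}
$$

Truncated test functions of this kind are familiar from elliptic systems with measure data [9].

## 3 Retractions on $\mathcal M^B$

### 3.1 Melting

Let $t\in(0,1)$ be a random variable with density $2t$, independent of $a$. From now on, $\mathbb E$ is the expectation over $(t,a)$. Fix $\beta\in(0,\frac12]$. For $u\in\mathcal M^B$, $e\in N$, and $\phi\in H^1_0(\Omega)$ with $0\le\phi\le1$, define

$$
M_u(\phi,e):=\pi_a\big((1-\eta)u+\eta e\big),\qquad\eta:=\min\Big\{1,\frac{(\phi-(1-\beta)t)_+}{\beta t}\Big\}.
$$

By (2.3), this map belongs to $\mathcal M^B$ almost surely.

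**Lemma 3.1.** *There are $\beta$ and $C$, depending only on $d,N,A$, such that $M=M_u(\phi,e)$ satisfies, a.e. in $\Omega$,*

$$
\mathbb E\,W[M]\le\big(1-\tfrac12\phi^2\big)W[u]+C|u-e|^2|\nabla\phi|^2,\qquad\mathbb E|M-u|^2\le C\phi^2.
$$

*Proof.* The gradients of two Sobolev maps agree a.e. on the set where the maps agree. At a.e. point there are therefore three cases.

If $t\le\phi$, then $M=e$ and $W[M]=0$. This has probability $\phi^2$.

If $t\ge\phi/(1-\beta)$, then $M=u$ and $W[M]=W[u]$. This has probability at most $1-\phi^2$.

The remaining case has probability at most $((1-\beta)^{-2}-1)\phi^2\le6\beta\phi^2$. In this case,

$$
\big|\nabla\big((1-\eta)u+\eta e\big)\big|\le|\nabla u|+\frac{|u-e||\nabla\phi|}{\beta\phi}.
$$

Averaging first over $a$ by (2.3), and then over $t$, gives

$$
\mathbb E\,W[M]\le(1-\phi^2+C\beta\phi^2)W[u]+C\beta^{-1}|u-e|^2|\nabla\phi|^2,
$$

with $C$ independent of $\beta$. Choose $\beta$ with $C\beta\le\frac12$. The second estimate holds because $M\ne u$ with probability at most $4\phi^2$. ∎

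### 3.2 Uniform Descent Estimates

Let $\mathrm{pr}_N$ be the nearest-point projection onto $N$. Given constants $\rho,L>0$, we consider three kinds of steps. Each has an admissible set, a trial point $u^+$, and a model.

**Tangent step.** For $w\in H^1_0(\Omega;\mathbb R^n)$ with $|w|\le\rho$, and an arbitrary fixed $e_0\in N$, let

$$
u^+=M_v(|w|/\rho,e_0),\quad v=\mathrm{pr}_N(u+P_uw),\qquad m_{\rm tan}(w)=\mathcal L_u(w)+L\|\nabla w\|^2.
$$

**Transport step.** For a Lipschitz field $X:\overline\Omega\to\mathbb R^d$ that vanishes on $\partial\Omega$ and satisfies $|\nabla X|\le\frac12$, let

$$
u^+=u\circ(\mathrm{id}+X)^{-1},\qquad m_{\rm tr}(X)=\int T_u:\nabla X+L(1+|\nabla u|^2)|\nabla X|^2.
$$

**Melting step.** For $e\in N$ and $\phi\in H^1_0(\Omega)$ with $0\le\phi\le1$, let

$$
u^+=M_u(\phi,e),\qquad m_e(\phi)=\int L|u-e|^2|\nabla\phi|^2+\phi^2\big(1-\tfrac12W[u]\big).
$$

The first two models are convex quadratic functionals on convex sets. For fixed $e$, the third is convex in the variable $\varsigma=\phi^2$, since $|\nabla\phi|^2=|\nabla\varsigma|^2/(4\varsigma)$.

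**Theorem 3.1.** *There are $\rho,L>0$, depending only on $d,N,A$, and $\sigma_0>0$, depending also on $\Omega$, with the following property. For every $u\in\mathcal M^B$ and every admissible step with model value $m$, we have $u^+\in\mathcal M^B$ almost surely, and*

$$
\mathbb E\Big[J(u^+)+\frac{\sigma_0}{1+J(u)}\|u^+-u\|_{L^1}^2\Big]\le J(u)+m.\tag{3.1}
$$

*Proof.* For a tangent step, let $v_s=\mathrm{pr}_N(u+sP_uw)$ for $s\in[0,1]$. For small $\rho$, this is a smooth function of $(u,sw)$. The chain rule gives

$$
|\nabla v_s|\le C(|\nabla u|+|\nabla w|),\qquad|\partial_s^lv_s|\le C|w|^l,\qquad|\partial_s^l\nabla v_s|\le C|w|^{l-1}(|w||\nabla u|+|\nabla w|)
$$

for $l=1,2$. Hence $|\partial_s^2W[v_s]|\le C(|\nabla w|^2+|w|^2|\nabla u|^2)$. The bound for $l=1$ also gives $|\nabla u|^2\le C(W[v]+|\nabla w|^2)$ when $\rho$ is small. Let $\ell$ be the integrand of $\mathcal L_u(w)$. Taylor's formula yields

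$$
W[v]\le W[u]+\ell+C_1|\nabla w|^2+C_1|w|^2W[v],
$$

with $C_1$ independent of small $\rho$. Fix $\rho$ with $2C_1\rho^2\le1$, and let $\phi=|w|/\rho$. Then $(1-\frac12\phi^2)W[v]\le W[u]+\ell+C_1|\nabla w|^2$. Lemma 3.1, applied to $v$, and Poincaré's inequality give

$$
\mathbb EJ(u^+)\le J(u)+\mathcal L_u(w)+C\|\nabla w\|^2,\qquad\mathbb E\|u^+-u\|_{L^1}^2\le C_\Omega\|\nabla w\|^2.
$$

For a transport step, the zero extension of $X$ is a contraction of $\mathbb R^d$. Thus $\mathrm{id}+sX$, $0\le s\le1$, are uniformly bi-Lipschitz maps of $\Omega$ onto itself that fix the boundary. A change of variables gives

$$
J(u^+)=\int W\big(u,\nabla u(I+\nabla X)^{-1}\big)\det(I+\nabla X)\le J(u)+\int T_u:\nabla X+C|\nabla u|^2|\nabla X|^2.
$$

Moreover,

$$
\|u^+-u\|_{L^1}\le C\int_0^1\!\!\int_\Omega|\nabla u(x+sX)||X|\,dx\,ds\le C_\Omega J(u)^{1/2}\|\nabla X\|.
$$

For a melting step, Lemma 3.1 bounds $\mathbb EJ(u^+)$ and gives $\mathbb E\|u^+-u\|_{L^1}^2\le C_\Omega\|\phi\|^2$.

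For large $L$, the three models exceed these upper bounds for $\mathbb EJ(u^+)-J(u)$ by at least $\|\nabla w\|^2$, $\|\nabla X\|^2$, and $\|\phi\|^2$, respectively. This proves (3.1) for small $\sigma_0$. ∎

**Remark 3.1.** Suppose that $u$ is Lipschitz and that the bound $|w|\le\rho$ is inactive. The minimizer of $m_{\rm tan}$ then satisfies $P_uw=-(2L)^{-1}P_uP_u^*\operatorname{grad}J(u)$, with the gradient and adjoint taken in $H^1_0$. So the tangent step follows the projection-induced gradient of [25], with a different retraction.

### 3.3 The Criticality Measure

Let $\mathcal N$ be a maximal $\delta(\varepsilon_*)$-separated subset of $N$. The number $\varepsilon_*$ will be fixed in Theorem 4.1 and depends only on $d,N,A$. Define

$$
\chi(u):=-\min\Big\{\inf m_{\rm tan},\ \inf m_{\rm tr},\ \min_{e\in\mathcal N}\inf m_e\Big\}\ge0,
$$

where the infima are over the admissible sets. For a bounded smooth domain $G$ and $u\in H^1(G;N)$, we define $\chi(u;G)$ in the same way, with the same $\rho,L,\mathcal N$.

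**Lemma 3.2.** *The measure $\chi$ has the following properties.*

1. *For $u\in\mathcal M^B$, we have $\chi(u)\le J(u)-J_{\min}$.*
2. *Write $\chi=\chi(u;G)$. For $\xi\in H^1_0\cap L^\infty$ and Lipschitz $X$ vanishing on $\partial G$,*
$$
|\mathcal L_u(\xi)|\le C\sqrt\chi\,\|\nabla\xi\|+C\chi\|\xi\|_{L^\infty},
$$
$$
\Big|\int T_u:\nabla X\Big|\le C\sqrt\chi\,\big\|(1+|\nabla u|)\nabla X\big\|+C\chi\|\nabla X\|_{L^\infty}.
$$
3. *If $0<r\le1$ and $x+rG'\subset G$, then $\chi(u(x+r\,\cdot);G')\le r^{2-d}\chi(u;G)$.*
4. *The functional $\chi(\cdot;G)$ is lower semicontinuous for strong $H^1$ convergence.*

*Proof.* Property 1 follows from (3.1).

Testing $m_{\rm tan}$ with $\pm s\xi$ gives $s|\mathcal L_u(\xi)|\le\chi+Ls^2\|\nabla\xi\|^2$ for $0<s\le\rho/\|\xi\|_{L^\infty}$. Optimizing in $s$ proves the first estimate in property 2, and the second is proved in the same way.

For property 3, rescale an admissible argument and extend it by zero. Each model scales by $r^{d-2}$, except that the constants $1$ in $m_{\rm tr}$ and $m_e$ become $r^2\le1$.

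Finally, each model with a fixed argument is continuous in $u$, which gives property 4. ∎

## 4 Foundations of Optimization Theory I: Compactness and Regularity

### 4.1 A Two-Point Caccioppoli Inequality

The next estimate compares two arbitrary maps. Tangent steps control the region where they are close, and melting steps control the rest.

**Theorem 4.1.** *There are $\varepsilon_*$ and $C$, depending only on $d,N,A$, such that the following holds. Let $u,z\in H^1(G;N)$ and $w=u-z$. Let $\eta:G\to[0,1]$ be Lipschitz, and assume that $\eta$ has compact support or that $w\in H^1_0$. Then, with $\xi=\eta^2\tau_{\varepsilon_*}(|w|)w$,*

$$
\int\eta^2|\nabla w|^2\le C\Big(\int|w|^2\big(|\nabla\eta|^2+\eta^2(1+|\nabla z|^2)\big)+\chi(u;G)+|\mathcal L_z(\xi)|\Big).\tag{4.1}
$$

*Proof.* Write $\varepsilon=\varepsilon_*$ and $\delta=\delta(\varepsilon)$. In this proof, constants without a subscript are independent of $\varepsilon$. Let $I$ be the left side of (4.1), let $I_0$ be the same integral over $\{|w|\le\delta\}$, and let $H$ be the expression in parentheses.

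*Step 1: the region $|w|\le\delta$.* By (2.5),

$$
|\xi|\le\eta^2\min\{\varepsilon,|w|\},\qquad\big|\nabla\xi-\eta^2\tau_\varepsilon(|w|)\nabla w\big|\le\varepsilon\eta^2|\nabla w|+2\eta|w||\nabla\eta|.
$$

By (2.1), the integrand of $\mathcal L_u(\xi)-\mathcal L_z(\xi)$ differs from $\mathsf A(u)\nabla w:\nabla\xi$ by at most

$$
C|w||\nabla z||\nabla\xi|+C\big(|\nabla w|^2+|\nabla w||\nabla z|+|w||\nabla z|^2\big)|\xi|.
$$

Put $h=|w|(|\nabla\eta|+\eta|\nabla z|)$. Since $\mathsf A$ is positive definite, that integrand is at least

$$
c\,\eta^2|\nabla w|^2\mathbf 1_{\{|w|\le\delta\}}-C\varepsilon\eta^2|\nabla w|^2-C\eta|\nabla w|h-Ch^2.
$$

Also, $\|\nabla\xi\|^2\le C(I+H)$, so Lemma 3.2 gives $|\mathcal L_u(\xi)|\le C(\sqrt{IH}+H)$. Therefore

$$
I_0\le C\big(\varepsilon I+\sqrt{IH}+H\big).\tag{4.2}
$$

*Step 2: the region $|w|>\delta$.* Set

$$
\phi=\eta\min\{1,|w|/\delta\},\qquad\vartheta_e=\min\{1,(2-|z-e|/\delta)_+\}\quad(e\in\mathcal N).
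$$

Since $\mathcal N$ is a maximal $\delta$-separated set, $1\le\sum_e\vartheta_e^2\le5^n$. Where $\vartheta_e\ne0$, we have $|u-e|\le|w|+2\delta$. Each $\phi\vartheta_e$ is admissible, so $m_e(\phi\vartheta_e)\ge-\chi(u;G)$. Summing over $e$ gives

$$
\int\phi^2|\nabla u|^2\le C\int(|w|+\delta)^2|\nabla\phi|^2+C_\varepsilon\int\phi^2(1+|\nabla z|^2)+C_\varepsilon\chi(u;G).
$$

Now $\phi\le\eta|w|/\delta$, and

$$
(|w|+\delta)|\nabla\phi|\le2\eta|\nabla w|\mathbf 1_{\{|w|\le\delta\}}+2|w||\nabla\eta|.
$$

Since $\phi=\eta$ on $\{|w|>\delta\}$, it follows that

$$
I-I_0\le2\int\phi^2\big(|\nabla u|^2+|\nabla z|^2\big)\le CI_0+C_\varepsilon H.
$$

Together with (4.2), this gives $I\le C\varepsilon I+C\sqrt{IH}+C_\varepsilon H$. Fix $\varepsilon_*$ with $C\varepsilon_*\le\frac12$ and apply Young's inequality. ∎

**Corollary 4.1 (Palais–Smale condition).** *Let $\{u_j\}$ be bounded in $H^1(G;N)$, with $\chi(u_j;G)\to0$. Then a subsequence converges strongly in $H^1_{\rm loc}(G)$ to a map $z$ with $\chi(z;G')=0$ for all $G'\Subset G$. If the $u_j$ have a common trace, the convergence is strong in $H^1(G)$ and $\chi(z;G)=0$.*

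*Proof.* Pass to a subsequence that converges weakly and a.e. to some $z$. Apply (4.1) to $u_j$ and $z$, with a compactly supported $\eta$, or with $\eta=1$ if the traces agree. The integral on the right tends to zero by dominated convergence.

The functions $\xi_j$ are bounded in $H^1\cap L^\infty$ and tend to zero a.e., so $\nabla\xi_j\rightharpoonup0$. Thus $\mathcal L_z(\xi_j)\to0$ by (2.1), which proves strong convergence. The assertions on $\chi$ follow from Lemma 3.2. ∎

### 4.2 Regularity of the Zeros of $\chi$

**Theorem 4.2.** *If $\chi(u;G)=0$, then $u$ is a stationary critical point. It is smooth in $G$ outside a relatively closed set, which is empty for $d=2$ and has Hausdorff dimension less than $d-2$ for $d\ge3$.*

*For the Dirichlet energy with $d=3$, the singular points are isolated. If moreover $N=\mathbb S^2$, then $\Theta_u(x,0+)\ge8\pi$ at each of them.*

*Proof.* Criticality and stationarity follow from Lemma 3.2. Let $B_r\subset G$ with $r\le1$, and let $\bar u$ be the mean of $u$ over $B_r$. In (4.1), take for $z$ a point of $N$ nearest to $\bar u$. Then $\mathcal L_z=0$ and $|u-z|\le2|u-\bar u|$, so

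$$
\int_{B_{r/2}}|\nabla u|^2\le Cr^{-2}\int_{B_r}|u-\bar u|^2.\tag{4.3}
$$

The rest follows the classical argument for minimizers [14, 22]. We claim that there are $\lambda\in(0,\frac14)$ and $\varepsilon_1>0$ such that

$$
\Theta_u(x,r)<\varepsilon_1\quad\Longrightarrow\quad\Theta_u(x,\lambda r)\le\tfrac12\Theta_u(x,r).
$$

If this fails for a given $\lambda$ and every $\varepsilon_1$, rescaling gives counterexamples $u_j$ with $\chi(u_j;B_1)=0$ and $s_j^2:=\Theta_{u_j}(0,1)\to0$. Along a subsequence, $\bar u_j\to y\in N$, and $(u_j-\bar u_j)/s_j$ converges weakly in $H^1$ and strongly in $L^2$. By (2.1), the limit $v$ solves $\operatorname{div}(\mathsf A(y)\nabla v)=0$. Interior estimates for $v$ and (4.3) give $\limsup s_j^{-2}\Theta_{u_j}(0,\lambda)\le C\lambda^2$. This is a contradiction for small $\lambda$.

By iteration and Morrey's lemma, $u$ is Hölder continuous near every $x$ such that $\Theta_u(x,r)<\varepsilon_1$ for some $r\le1$ with $B_r(x)\Subset G$. It is then smooth there [11, Chapter VI]. Furthermore, (4.3), the Sobolev–Poincaré inequality, and Gehring's lemma give $\nabla u\in L^p_{\rm loc}$ for some $p>2$. Hence the remaining set is empty if $p\ge d$ and has zero $\mathcal H^{d-p}$ measure otherwise [11, Chapters IV and V].

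Now consider the Dirichlet energy with $d=3$. By (H1), Lemma 3.2, and Corollary 4.1, any sequence of blow-ups at a singular point has a strongly convergent subsequence. The limit is nonconstant and homogeneous, and $\chi$ vanishes for it on every ball. Its singular set is a cone of dimension less than one, so it equals $\{0\}$.

If singular points accumulated, rescaling by their distances would produce such a limit with a singular point on the unit sphere. Thus they are isolated. The density bound follows from (H2). ∎

## 5 Foundations of Optimization Theory II: A Łojasiewicz–Simon Inequality with Defects

In this section we consider the one-constant model and fix a harmonic map $u_*$ with simple defects $\Sigma=\{p_1,\dots,p_K\}$. We construct a finite-dimensional analytic family of maps with movable defects. We then show that $\chi$ controls the distance from an arbitrary nearby map to this family. The reduction to finite dimensions follows the strategy of Simon [24].

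Let $\omega$ be smooth and positive on $\overline\Omega\setminus\Sigma$ and equal to $|x-p_i|$ near each $p_i$. Then $|\nabla u_*|\le C/\omega$, and Hardy's inequality gives $\|y/\omega\|\le C\|\nabla y\|$ on $H^1_0$. For a unit field $z$, put

$$
Q_z(y):=\int|\nabla y|^2-|\nabla z|^2|y|^2,\qquad\mathcal J_zy:=-P_z\Delta(P_zy)-|\nabla z|^2P_zy.
$$

On fields tangent along $Z=Rx/|x|$, separation of variables gives

$$
r^2\mathcal J_Z=-\partial_r(r^2\partial_r)+(\Delta_H-2),\tag{5.1}
$$

where $\Delta_H$ is the Hodge Laplacian on vector fields of $\mathbb S^2$. The eigenvalues of $\Delta_H-2$ are $l(l+1)-2=0,4,10,\dots$. Its kernel consists of the fields $V\circ Z$, with $V$ in the six-dimensional space $\mathfrak g$ of conformal vector fields of $\mathbb S^2$.

### 5.1 Uniform Coercivity

**Lemma 5.1.** *There are $\varepsilon_0,c_0,\Lambda>0$ such that*

$$
Q_{u_*}(y)\ge4c_0\|\nabla y\|^2-\tfrac\Lambda2\|y\|^2
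$$

*for every $y\in H^1_0(\Omega;\mathbb R^3)$ with $|y\cdot u_*|\le\varepsilon_0|y|$ a.e.*

*Proof.* First consider $Z=Rx/|x|$ and a compactly supported $y$. Write $y=\psi+\nu Z$ with $\psi\cdot Z=0$. By $\Delta_H\ge2$ and the radial Hardy inequality, $\|\nabla\psi\|^2\ge\frac94\|\psi/r\|^2$. Since $|\nabla Z|^2=2/r^2$, this gives $Q_Z(\psi)\ge\frac19\|\nabla\psi\|^2$.

Integration by parts, using $\psi\cdot\Delta Z=0$, gives

$$
Q_Z(y)=Q_Z(\psi)+\|\nabla\nu\|^2+4\int\nu\,\nabla\psi:\nabla Z.
$$

This holds for smooth $y$ supported away from the origin, and in general by density and Hardy's inequality. The latter also shows that $\|\nabla\psi\|^2+\|\nabla\nu\|^2$ is comparable to $\|\nabla y\|^2$. If $|\nu|\le2\varepsilon_0|y|$, the last integral is at most $C\varepsilon_0\|\nabla y\|^2$ in absolute value. Thus $Q_Z(y)\ge c\|\nabla y\|^2$ for small $\varepsilon_0$.

By (2.4), the same bound, with a smaller $c$, holds for $Q_{u_*}$ when $y$ satisfies the hypothesis of the lemma and is supported in a small ball about $p_i$. Away from these balls, $|\nabla u_*|$ is bounded. To conclude, use a smooth partition $\sum\eta_i^2=1$ and the identity

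$$
Q_{u_*}(y)=\sum_iQ_{u_*}(\eta_iy)-\sum_i\int|\nabla\eta_i|^2|y|^2.\qquad∎
$$

Let $\Pi$ be the $L^2(\Omega)$-orthogonal projection onto the space $S$ of $\mathbb R^3$-valued polynomials of degree at most some fixed integer. Since $H^1_0$ embeds compactly in $L^2$, we can choose this integer so that

$$
\Lambda\|y-\Pi y\|^2\le c_0\|\nabla y\|^2\qquad\text{for all }y\in H^1_0.\tag{5.2}
$$

### 5.2 An Analytic Family with Movable Defects

Let $\mathcal C^l_\nu$ be the weighted Hölder space of functions $h$ that are $C^{l,1/2}$ on $\overline\Omega$ away from $\Sigma$ and satisfy

$$
\sup_{0<r<r_0}r^{-\nu}\|h(p_i+r\,\cdot)\|_{C^{l,1/2}(B_1\setminus B_{1/2})}<\infty
$$

for each $i$ and a fixed small $r_0$. Fix $0<\mu<\min\{\mu_0,1\}$. Let $\mathcal X$ consist of the fields in $\mathcal C^2_\mu$ that are tangent along $u_*$ and vanish on $\partial\Omega$. Let $\mathcal Y$ consist of the tangent fields in $\mathcal C^0_{\mu-2}$.

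Choose smooth cutoffs $\zeta_i$, equal to $1$ near $p_i$ and supported in disjoint balls in $\Omega$. For $b=(\psi,V_1,\dots,V_K)\in\mathcal X\times\mathfrak g^K$, set

$$
\iota b:=\psi+\sum_i\zeta_iP_{u_*}(V_i\circ Z_i).
$$

**Lemma 5.2.** *The operator $(\mathcal J_{u_*}+\Lambda P_{u_*}\Pi)\iota:\mathcal X\times\mathfrak g^K\to\mathcal Y$ is an isomorphism.*

*Proof.* Near $p_i$, (2.4) shows that

$$
\mathcal J_{u_*}-\mathcal J_{Z_i}\ \text{ maps }\ \mathcal C^2_\nu\ \text{ into }\ \mathcal C^0_{\nu+\mu_0-2}.\tag{5.3}
$$

Since $\mathcal J_{Z_i}(V\circ Z_i)=0$, the operator is bounded. By Lemma 5.1 and (5.2), the form $Q_{u_*}(y)+\Lambda\|\Pi y\|^2$ is coercive on tangent fields in $H^1_0$. Fields supported away from $\Sigma$ are dense in that space, and $\iota$ is injective. Hence the operator is injective.

Hardy's inequality gives $\mathcal Y\subset H^{-1}$. For a right-hand side in $\mathcal Y$, the Lax–Milgram theorem therefore gives a tangent solution $y\in H^1_0$, and $\mathcal J_{u_*}y\in\mathcal Y$. We must show that $y$ lies in the range of $\iota$. Tangency gives

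$$
-\Delta y=|\nabla u_*|^2y+2(\nabla u_*:\nabla y)u_*+\mathcal J_{u_*}y.
$$

Since $y/\omega\in L^2$, Schauder estimates on dyadic annuli and up to $\partial\Omega$ show that $y\in\mathcal C^2_{-1/2}$.

Suppose that $y\in\mathcal C^2_\nu$ with $-\frac12\le\nu\le0$. Choose $\nu'\ne0$ with $\nu<\nu'\le\min\{\nu+\mu_0,\mu\}$. Work near $p_i=0$, with $Z=Z_i$. By (5.3), $r^2\mathcal J_Zy=O(r^{\nu'})$. On each sphere, decompose $P_Zy$ into its component $y_0(r)$ in $\ker(\Delta_H-2)$ and an orthogonal remainder. Let $h(r)$ be the $L^2(\mathbb S^2)$ norm of the remainder. By (5.1),

$$
(r^2y_0')'=O(r^{\nu'}),\qquad-(r^2h')'+4h\le Cr^{\nu'}\ \text{ where }h>0.
$$

Both $y_0$ and $h$ are $O(r^{-1/2})$. This excludes the solution $1/r$ of the first equation, so $y_0=V\circ Z+O(r^{\nu'})$ for some $V\in\mathfrak g$. Since $\nu'(\nu'+1)<2$, the maximum principle with the barriers $C'r^{\nu'}+s/r$, $s\downarrow0$, gives $h\le C'r^{\nu'}$.

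By (2.4), $y-P_{u_*}(V\circ Z)$ is thus $O(r^{\nu'})$ in mean square on spheres. Schauder estimates place it in $\mathcal C^2_{\nu'}$ near $p_i$. In particular, $y\in\mathcal C^2_{\min\{\nu',0\}}$. After finitely many repetitions we can take $\nu=0$ and $\nu'=\mu$. This proves surjectivity, and the open mapping theorem completes the proof. ∎

For small $\alpha=(\alpha_1,\dots,\alpha_K)\in\mathbb R^{3K}$, let $X_\alpha=\sum_i\zeta_i\alpha_i$ and $\Phi_\alpha=\mathrm{id}+X_\alpha$. This diffeomorphism of $\Omega$ is a translation near each $p_i$. Write $\kappa=(s,\alpha)\in S\times\mathbb R^{3K}$ and $\kappa_*=(\Pi u_*,0)$.

**Proposition 5.1.** *For $\kappa$ near $\kappa_*$, there are maps $z_\kappa=v_\kappa\circ\Phi_\alpha^{-1}\in\mathcal M^B$, with $z_{\kappa_*}=u_*$, that have the following properties.*

1. *The map $\kappa\mapsto v_\kappa\in\mathcal C^2_0$ is analytic, and $v_\kappa$ is discontinuous at each $p_i$.*
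2. *For all $\xi\in H^1_0\cap L^\infty$,*
$$
\mathcal L_{z_\kappa}(\xi)=\Lambda(s-\Pi z_\kappa,P_{z_\kappa}\xi).\tag{5.4}
$$
3. *The function $f(\kappa):=J(z_\kappa)+\frac\Lambda2\|s-\Pi z_\kappa\|^2$ is analytic. With $Y=X_\gamma\circ\Phi_\alpha^{-1}$,*
$$
\nabla_sf=\Lambda(s-\Pi z_\kappa),\qquad\partial_\alpha f[\gamma]=\int T_{z_\kappa}:\nabla Y+\Lambda\big(s-\Pi z_\kappa,(\nabla z_\kappa)Y\big).\tag{5.5}
$$
4. *If $y\in H^1_0$ and $|y\cdot z_\kappa|\le\frac12\varepsilon_0|y|$ a.e., then*
$$
Q_{z_\kappa}(y)+\Lambda\|\Pi y\|^2\ge c_0\|\nabla y\|^2.\tag{5.6}
$$

*Proof.* Let $\mathcal B^l$ be the space of functions

$$
h_0+\sum_i\zeta_i\,h_i\Big(\frac{x-p_i}{|x-p_i|}\Big),\qquad h_0\in\mathcal C^l_\mu,\quad h_i\in C^{l,1/2}(\mathbb S^2).
$$

We call the $h_i$ the leading parts. With a norm equivalent to the sum of the component norms, $\mathcal B^l$ is a unital Banach algebra. Moreover, $\mathcal B^2\subset\mathcal C^2_0\subset H^1$, and the components of $u_*$ lie in $\mathcal B^2$.

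Let $\exp V$ denote the Möbius transformation generated by $V\in\mathfrak g$. For small $b$, define

$$
\tilde v=u_*+\psi+\sum_i\zeta_i\big((\exp V_i)\circ Z_i-Z_i\big),\qquad v(b)=\tilde v/|\tilde v|.
$$

By the binomial series, $v(b)$ is analytic with values in $\mathcal B^2$. Its leading parts are $(\exp V_i)\circ Z_i$, and $Dv(0)=\iota$. With $z=v(b)\circ\Phi_\alpha^{-1}$, put

$$
\mathcal G(b,\kappa)=P_{u_*}\Big[\big(-\Delta z-|\nabla z|^2z+\Lambda P_z(\Pi z-s)\big)\circ\Phi_\alpha\Big].
$$

After pullback by $\Phi_\alpha$, the differential operators have smooth coefficients that are analytic in $\alpha$ and unchanged near $\Sigma$. The term $(\Pi z-s)\circ\Phi_\alpha$ is polynomial in $(v,s,\alpha)$, because $S$ consists of polynomials. Thus $\omega^2\mathcal G$ is analytic with values in $\mathcal B^0$. Its leading parts vanish, since each $(\exp V_i)\circ Z_i$ is harmonic. Hence $\mathcal G$ is analytic with values in $\mathcal Y$.

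We have $\mathcal G(0,\kappa_*)=0$, and $D_b\mathcal G(0,\kappa_*)$ is the operator of Lemma 5.2. The analytic implicit function theorem gives a solution $b(\kappa)$ of $\mathcal G=0$. Setting $v_\kappa=v(b(\kappa))$ proves property 1.

The field in square brackets is tangent along $v_\kappa$, which is uniformly close to $u_*$. It therefore vanishes. Cutting off the finitely many singular points gives (5.4).

After a change of variables, $f$ is an analytic function of $(v_\kappa,s,\alpha)$, with $v_\kappa\in H^1$. Derivatives of $v_\kappa$ in $\kappa$ are bounded tangent fields in $H^1_0$, so they do not contribute to $\nabla f$, by (5.4). The identity $\Phi_{\alpha+t\gamma}=(\mathrm{id}+tY)\circ\Phi_\alpha$ then gives (5.5).

Finally, $|v_\kappa-u_*|+\omega|\nabla(v_\kappa-u_*)|\le C|\kappa-\kappa_*|$. For $\kappa$ near $\kappa_*$, Lemma 5.1 therefore applies to $y\circ\Phi_\alpha$. With Hardy's inequality it gives $Q_{z_\kappa}(y)\ge2c_0\|\nabla y\|^2-\Lambda\|y\|^2$. Now (5.6) follows from (5.2). ∎

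### 5.3 An Error Bound

Fix a small $\bar\alpha>0$. For $u\in\mathcal M^B$ near $u_*$, define

$$
D(u):=\min_{|\alpha|\le\bar\alpha}\|\nabla(u-z_{(\Pi u,\alpha)})\|^2.\tag{5.7}
$$

The minimum exists because $z_\kappa$ is continuous in $H^1$. As $u\to u_*$, we have $D(u)\to0$, and every minimizing $\alpha$ tends to zero. Indeed, any limit $\alpha$ satisfies $z_{(\Pi u_*,\alpha)}=u_*$, and this map is discontinuous at each $p_i+\alpha_i$.

**Proposition 5.2.** *We have $D(u)\le C\chi(u)$ for all $u\in\mathcal M^B$ in an $H^1$ neighborhood of $u_*$.*

*Proof.* Suppose not. Then there are $u_j\to u_*$ with $D_j:=D(u_j)>0$ and $\chi(u_j)=o(D_j)$. Let $\alpha^j$ and $z_j$ attain (5.7). Put $w_j=u_j-z_j$, extended by zero, and $\omega_j=\omega\circ\Phi_{\alpha^j}^{-1}$. We pass to subsequences without relabeling.

*Step 1: each defect core is a translated hedgehog.* Fix $i$, and let $q_j=p_i+\alpha^j_i$. For a function $h$, write $\hat h(x)=h(q_j+D_jx)$. Then $\|\nabla\hat w_j\|_{L^2(\mathbb R^3)}=1$, so $\hat w_j$ is bounded in $L^6(\mathbb R^3)$. By (2.4) and Proposition 5.1, $\hat z_j\to Z:=R_ix/|x|$ in $H^1_{\rm loc}$.

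For every fixed $r$, Lemma 3.2 gives $\chi(\hat u_j;B_r)\le\chi(u_j)/D_j\to0$. By Corollary 4.1, $\hat u_j\to U$ in $H^1_{\rm loc}(\mathbb R^3)$, where $\chi(U;B_r)=0$ for all $r$, and

$$
\nabla(U-Z)\in L^2(\mathbb R^3),\qquad U-Z\in L^6(\mathbb R^3).\tag{5.8}
$$

By (5.8), $U(r\,\cdot)\to Z$ in $H^1(\mathbb S^2)$ along a sequence $r\to\infty$. Since $Z$ has degree $\pm1$, the map $U$ cannot be smooth on $\mathbb R^3$. Let $x_0$ be a singular point.

Theorem 4.2 gives $\Theta_U(x_0,0+)\ge8\pi$, while (5.8) gives $\Theta_U(x_0,r)\to8\pi$ as $r\to\infty$. By (H1), $U$ is homogeneous about $x_0$. The difference $U-Z(\cdot-x_0)$ is then homogeneous of degree zero and belongs to $L^6$. Hence $U=Z(\cdot-x_0)$.

*Step 2: the translation vanishes.* Let $z_j'$ be the competitor in (5.7) obtained by replacing $\alpha^j_i$ with $\alpha^j_i+D_jx_0$. Put $h_j=z_j'-z_j$, extended by zero. Then $\hat h_j\to Z(\cdot-x_0)-Z=U-Z$ in $H^1_{\rm loc}$.

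The change in $v_\kappa$ contributes $O(D_j)$ to $\|\nabla h_j\|$. Since $|\nabla^lv_\kappa|\le C\omega^{-l}$ for $l\le2$, the change in $\Phi_\alpha$ contributes at most $CD_j|x-q_j|^{-2}$ to $|\nabla h_j|$ where $|x-q_j|>2|x_0|D_j$. Thus, for large $r$,

$$
\int_{|x|>r}|\nabla\hat h_j|^2\le C/r+CD_j.
$$

So $\nabla\hat h_j\to\nabla(U-Z)$ strongly in $L^2(\mathbb R^3)$, while $\nabla\hat w_j$ converges weakly to the same limit. The minimality of $\alpha^j$ gives

$$
1\le\|\nabla(\hat w_j-\hat h_j)\|^2\longrightarrow1-\|\nabla(U-Z)\|^2.
$$

Hence $U=Z$ and $\hat w_j\to0$ in $L^2_{\rm loc}$.

For fixed $\delta>0$, the sets $\{|\hat w_j|>\delta\}$ have bounded measure, and their measure in each ball tends to zero. The integrals of $|x|^{-2}$ over these sets therefore tend to zero. Scale back and repeat for each $i$. Since also $|\{|w_j|>\delta\}|\le C_\delta D_j^3$, we obtain

$$
\int_{\{|w_j|>\delta\}}\omega_j^{-2}=o(D_j)\qquad\text{for every }\delta>0.\tag{5.9}
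$$

*Step 3: the part of small amplitude.* Drop the index $j$. Fix a small $\varepsilon<\varepsilon_0$, and set

$$
\tau=\tau_\varepsilon(|w|),\qquad y=\tau w,\qquad\xi=\tau^2w.
$$

Since $u\cdot w=-z\cdot w=\frac12|w|^2$, formula (2.2) gives the identity

$$
\mathcal L_u(\xi)-\mathcal L_z(\xi)=Q_z(y)-\int|w|^2|\nabla\tau|^2-\int\big(\nabla z:\nabla w+\tfrac12|\nabla w|^2\big)|y|^2.
$$

We have $|w||\nabla\tau|\le\varepsilon|\nabla w|$, $|y|\le\min\{\varepsilon,|w|\}$, and $|\nabla z|\le C/\omega_j$. By Hardy's inequality, the last two integrals are at most $C\varepsilon D$ in absolute value, with $C$ independent of $\varepsilon$.

Lemma 3.2 gives $\mathcal L_u(\xi)=o(D)$. Moreover, $|w-y|+|P_z\xi-y|\le C_\varepsilon|w|^2$ and $\|w\|_{L^4}^2\le CD$. So (5.4), with $s=\Pi u$, gives

$$
\mathcal L_z(\xi)=\Lambda(\Pi w,P_z\xi)=\Lambda\|\Pi y\|^2+o(D).
$$

Since $|y\cdot z|\le\frac12\varepsilon|y|$, inequality (5.6) now yields

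$$
\|\nabla y\|^2\le C\varepsilon D+o(D).\tag{5.10}
$$

*Step 4: conclusion.* Apply Theorem 4.1 with $\eta=1$. By (5.4), the last term in (4.1) is at most $\Lambda\|w\|^2$. Also, $w=y$ on $\{|w|\le\delta(\varepsilon)\}$. Using (5.9), Hardy's inequality, and (5.10), we find

$$
D\le C\int\frac{|w|^2}{\omega_j^2}+C\chi(u)\le C\|\nabla y\|^2+o(D)\le C\varepsilon D+o(D).
$$

The constant is independent of $\varepsilon$, so this is a contradiction for small $\varepsilon$. ∎

### 5.4 The Inequality and Its Exponent

**Theorem 5.1 (Łojasiewicz–Simon inequality).** *Let $u_*$ be a harmonic map with simple defects, for instance any minimizer of the one-constant model. There are $\theta\in(0,\frac12]$ and $C,r_*>0$ such that*

$$
|J(u)-J(u_*)|^{2-2\theta}\le C\chi(u)\qquad\text{for all }u\in\mathcal M^B\text{ with }\|u-u_*\|_{H^1}<r_*.\tag{5.11}
$$

*Proof.* Let $\kappa=(\Pi u,\alpha)$ attain (5.7), and put $z=z_\kappa$ and $w=u-z$. Write $\chi=\chi(u)$, which is bounded near $u_*$. Proposition 5.2 gives $\|\nabla w\|^2\le C\chi$. By (2.2),

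$$
J(u)-J(z)=\tfrac12Q_z(w)+\mathcal L_z(w).
$$

Since $s-\Pi z=\Pi w$, Hardy's inequality and (5.4) give $|J(u)-f(\kappa)|\le C\chi$.

Next, $\|T_z-T_u\|_{L^1}\le C\|\nabla w\|$. Thus (5.5) and Lemma 3.2 give $|\nabla f(\kappa)|\le C\sqrt\chi$.

By Łojasiewicz's inequality for analytic functions [18], there is $\theta\in(0,\frac12]$ such that $|f(\kappa)-f(\kappa_*)|^{1-\theta}\le C|\nabla f(\kappa)|$ near $\kappa_*$. Since $f(\kappa_*)=J(u_*)$, we conclude that

$$
|J(u)-J(u_*)|\le C\chi+C\chi^{1/(2-2\theta)}\le C\chi^{1/(2-2\theta)}.\qquad∎
$$

We call a minimizer $u_*$ *extendable* if it is the restriction of a minimizer on a domain $\Omega'\supset\overline\Omega$ that has no singular point on $\partial\Omega$. The uniqueness assertion in the next result is due to Almgren and Lieb [2].

**Proposition 5.3.** *An extendable minimizer is the unique minimizer for its boundary data, and (5.11) holds at it with $\theta=\frac12$.*

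*Proof.* Shrink $\Omega'$ to a smooth domain whose closure contains no singular points other than $\Sigma$. Any other minimizer on $\Omega$, extended by $u_*$, minimizes on $\Omega'$. It equals $u_*$ by analyticity.

Since $f(\kappa)\ge J(z_\kappa)\ge f(\kappa_*)$, the point $\kappa_*$ minimizes $f$. It suffices to show that $\nabla^2f(\kappa_*)$ is invertible. Let $(\dot s,\dot\alpha)$ lie in its kernel. Let $z_t$ be the map with parameter $\kappa_*+t(\dot s,\dot\alpha)$, extended by $u_*$ to $\Omega'$. Then $J(z_t)-J(u_*)=O(|t|^3)$.

Lemma 3.2, applied on $\Omega'$, gives $\mathcal L_{z_t}(\varphi)=O(|t|^{3/2})$ for each $\varphi\in C_c^\infty(\Omega'\setminus\Sigma;\mathbb R^3)$. Differentiating at $t=0$ shows that $\dot z=\partial_tz_t|_{t=0}$ is a weak solution of

$$
-\Delta\dot z=|\nabla u_*|^2\dot z+2(\nabla u_*:\nabla\dot z)u_*\qquad\text{in }\Omega'\setminus\Sigma.
$$

The coefficients are analytic, the domain is connected, and $\dot z=0$ outside $\Omega$. Hence $\dot z=0$.

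Near $p_i$, this says that $(\nabla u_*)\dot\alpha_i=\dot v$, where $\dot v$ is the corresponding derivative of $v_\kappa$. Since $\dot v$ is bounded, (2.4) forces $\dot\alpha_i=0$. Thus $\dot\alpha=0$ and $\dot v=0$. Differentiating the first identity in (5.5) now gives $\dot s=0$. ∎

**Remark 5.1.** The measure $\chi$ in (5.11) cannot be replaced by a norm of the Riemannian gradient. Let $u_*$ be extendable, with at least one defect. Since $\nabla^2f(\kappa_*)$ is positive definite, the equation $\nabla_sf=0$ has a solution $s(\alpha)$ for each small $\alpha$. By (5.4) and (5.5), the maps $z_{(s(\alpha),\alpha)}$ are weakly harmonic. They converge to $u_*$ as $\alpha\to0$ and have larger energy for $\alpha\ne0$. Compare [16, 19].

## 6 Foundations of Algorithmic Design

### 6.1 Algorithm Design

**Algorithm 1 (a feasible descent method for (1.1)).** Given $u^0\in\mathcal M^B$, set $\sigma=\sigma_0/(1+J(u^0))$. For $k=0,1,\dots$, do the following.

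1. If $\chi(u^k)=0$, stop.
2. Approximately minimize the convex models $m_{\rm tan}$, $m_{\rm tr}$, and $m_e$ for $e\in\mathcal N$ at $u^k$. Select a step with model value $m^k\le-\frac12\chi(u^k)$.
3. Draw $(t,a)$ and form the trial point $u^+$ of this step. Repeat the draw until
$$
J(u^+)+\sigma\|u^+-u^k\|_{L^1}^2\le J(u^k)+\tfrac12m^k.
$$
4. Set $u^{k+1}=u^+$.

If the algorithm stops, we continue the sequence as a constant. The sampling in step 3 replaces the backtracking of a line search. A transport step is deterministic and is always accepted.

**Lemma 6.1.** *Each draw in step 3 is accepted with probability at least $\chi(u^k)/\big(4(J(u^k)-J_{\min})\big)$. In particular, step 3 terminates almost surely. The iterates belong to $\mathcal M^B$ and satisfy*

$$
J(u^k)-J(u^{k+1})\ge\tfrac14\chi(u^k)+\sigma\|u^{k+1}-u^k\|_{L^1}^2.\tag{6.1}
$$

*Proof.* Let $Y=J(u^k)-J(u^+)-\sigma\|u^+-u^k\|_{L^1}^2$. Since $J(u^k)\le J(u^0)$ by induction, Theorem 3.1 gives $\mathbb EY\ge|m^k|$. Also, $Y\le J(u^k)-J_{\min}$. Therefore

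$$
|m^k|\le\tfrac12|m^k|+\big(J(u^k)-J_{\min}\big)\,\mathbb P\big(Y\ge\tfrac12|m^k|\big).
$$

Both the probability bound and (6.1) follow from $|m^k|\ge\frac12\chi(u^k)$. ∎

### 6.2 Convergence Analysis for Algorithm 1

The following convergence statements use only (6.1), so they hold for every sequence of accepted steps.

**Theorem 6.1 (Global strong convergence).** *Consider (1.1) in any dimension $d\ge2$. For every $u^0\in\mathcal M^B$, the iterates satisfy the following.*

1. *We have $\chi(u^k)\to0$ and $\min_{j<k}\chi(u^j)\le4(J(u^0)-J_{\min})/k$.*
2. *The sequence $\{u^k\}$ is precompact in the strong topology of $H^1(\Omega)$.*
3. *Every accumulation point is a stationary critical point in $\mathcal M^B$ with energy $\lim_kJ(u^k)$.*
4. *Every accumulation point is smooth in $\Omega$ if $d=2$. If $d\ge3$, it is smooth outside a relatively closed set of Hausdorff dimension less than $d-2$. For the Dirichlet energy with $d=3$, this set is discrete in $\Omega$.*

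*Proof.* Summing (6.1) gives $\sum_k\chi(u^k)\le4(J(u^0)-J_{\min})$, which proves assertion 1. The iterates are bounded in $H^1$ and have a common trace. By Corollary 4.1, every subsequence has a further subsequence that converges strongly to a zero of $\chi$. The remaining assertions follow from Theorem 4.2 and the strong continuity of $J$. ∎

**Theorem 6.2 (Convergence to a single limit, with rates).** *Consider the one-constant model with smooth boundary data.*

1. *Suppose that one accumulation point $u_*$ has simple defects. Then $u^k\to u_*$ in $H^1$. With $\theta$ from Theorem 5.1 and $\Delta_k=J(u^k)-J(u_*)$, for all large $k$,*
$$
\|u^k-u_*\|_{H^1}\le C\Delta_k^{\theta/6},\qquad
\Delta_k\le\begin{cases}Cq^k\ \text{ for some }q\in(0,1),&\theta=\frac12,\\[2pt]Ck^{-1/(1-2\theta)},&\theta<\frac12.\end{cases}
$$
2. *There is $\varepsilon_g>0$, depending only on $\Omega$ and $g$, with the following property. For every $u^0\in\mathcal M^B$ with $J(u^0)<J_{\min}+\varepsilon_g$, the sequence converges in $H^1$ to a global minimizer, at the rates above.*
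3. *If the minimizer is extendable, the convergence in assertion 2 is linear, and the expected number of draws per iteration is bounded near the limit. This includes the hedgehog on a ball. If $\Omega$ is convex, it includes a $C^\infty$-dense set of boundary data.*

*Proof.* (1) We follow the finite-length argument of Absil, Mahony, and Andrews [1]. We may assume that the algorithm does not stop, so $\Delta_k>0$ and $\Delta_k\downarrow0$.

The $L^1$ and $H^1$ topologies agree on the compact closure of $\{u^k\}$. Hence there is $r>0$ such that (5.11) applies to $u^k$ whenever $\|u^k-u_*\|_{L^1}<r$. By (6.1),

$$
\Delta_k-\Delta_{k+1}\ge\sqrt{\sigma\chi(u^k)}\,\|u^{k+1}-u^k\|_{L^1}.
$$

For such $k$, concavity and (5.11) therefore give

$$
\Delta_k^\theta-\Delta_{k+1}^\theta\ge\theta\Delta_k^{\theta-1}(\Delta_k-\Delta_{k+1})\ge c\,\|u^{k+1}-u^k\|_{L^1}.
$$

Choose $k'$ with $\|u^{k'}-u_*\|_{L^1}+c^{-1}\Delta_{k'}^\theta<r$. By induction, all later iterates remain in this $L^1$ ball, and their increments are summable. So $\|u^k-u_*\|_{L^1}\le C\Delta_k^\theta$ for $k\ge k'$.

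Next, (6.1) and (5.11) give $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{2-2\theta}$. For $\theta=\frac12$, this is geometric decay. For $\theta<\frac12$, it gives $\Delta_{k+1}^{2\theta-1}-\Delta_k^{2\theta-1}\ge c(1-2\theta)$, which proves the algebraic rate.

Finally, apply Theorem 4.1 with $z=u_*$ and $\eta=1$. Here $\mathcal L_{u_*}=0$ and $\chi(u^k)\le4\Delta_k$. Splitting the integral at $\omega=s$, we obtain

$$
\|\nabla(u^k-u_*)\|^2\le C\int\frac{|u^k-u_*|^2}{\omega^2}+C\Delta_k\le C\big(s+s^{-2}\|u^k-u_*\|_{L^1}+\Delta_k\big).
$$

Taking $s=\Delta_k^{\theta/3}$ proves the $H^1$ estimate.

(2) We claim that, for some $\varepsilon_g>0$, no zero of $\chi$ has energy in $(J_{\min},J_{\min}+\varepsilon_g)$. Otherwise there are zeros $u_j$ whose energies decrease strictly to $J_{\min}$. By Corollary 4.1, a subsequence converges strongly to a minimizer. This minimizer has simple defects by (H3), so Theorem 5.1 gives $J(u_j)=J_{\min}$ for large $j$, a contradiction.

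If $J(u^0)<J_{\min}+\varepsilon_g$, every accumulation point of the iterates is therefore a minimizer, and assertion 1 applies.

(3) Proposition 5.3 gives $\theta=\frac12$. Then $\chi(u^k)\ge c(J(u^k)-J_{\min})$ near the limit, and Lemma 6.1 bounds the expected number of draws. The hedgehog is extendable by (H3).

Now let $\Omega$ be convex, with $0\in\Omega$, and let $u$ be a minimizer for $g$. For $\lambda<1$ close to $1$, the map $u(\lambda\,\cdot)$ minimizes on $\lambda^{-1}\Omega\supset\overline\Omega$ and is smooth near $\partial\Omega$. Its restriction to $\Omega$ is thus extendable. Its trace tends to $g$ in $C^\infty$ as $\lambda\uparrow1$. ∎

**Remark 6.1.** Assertion 2 needs no information on the number or positions of the defects of $u^0$ or of the minimizer. By Remark 5.1, it is false for every method that stops where the Riemannian gradient vanishes, even for $g(x)=x$ on the unit ball.

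## 7 Conclusions

Strictly feasible optimization in function space extends to energy spaces that have no Hilbert manifold structure. A random retraction supplies the uniform quadratic upper bound that the usual retraction lacks. Adding melting and transport steps gives a criticality measure that is computed from convex problems and satisfies the Palais–Smale condition. The resulting method converges strongly along subsequences to stationary, partially regular critical points, including for the full Oseen–Frank energy.

For the one-constant model, the same measure satisfies a Łojasiewicz–Simon inequality at singular minimizers. This gives convergence of the whole sequence, with rates. To obtain that conclusion from every initial guess, it remains to treat limits with defects of higher degree or with boundary singularities.

## References

1. P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005).
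2. F. J. Almgren and E. H. Lieb, *Singularities of energy minimizing maps from the ball to the sphere: examples, counterexamples, and bounds*, Ann. of Math., 128 (1988).
3. F. Alouges, *A new algorithm for computing liquid crystal stable configurations: the harmonic mapping case*, SIAM J. Numer. Anal., 34 (1997).
4. S. Bartels, *Stability and convergence of finite-element approximation schemes for harmonic maps*, SIAM J. Numer. Anal., 43 (2005).
5. S. Bartels, L. Bouck, and C. Palus, *Unconstrained scheme for geometrically constrained gradient flows*, arXiv:2607.08577.
6. L. Bouck and R. H. Nochetto, *Projection-free method for the full Frank–Oseen model of liquid crystals*, arXiv:2405.03145.
7. H. Brezis, J.-M. Coron, and E. H. Lieb, *Harmonic maps with defects*, Comm. Math. Phys., 107 (1986).
8. Y. Chen and M. Struwe, *Existence and partial regularity results for the heat flow for harmonic maps*, Math. Z., 201 (1989).
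9. G. Dolzmann, N. Hungerbühler, and S. Müller, *Non-linear elliptic systems with measure-valued right hand side*, Math. Z., 226 (1997).
10. P. M. N. Feehan and M. Maridakis, *Łojasiewicz–Simon gradient inequalities for the harmonic map energy function*, arXiv:1903.01953.
11. M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, 1983.
12. R. Gulliver and B. White, *The rate of convergence of a harmonic map at a singular point*, Math. Ann., 283 (1989).
13. R. Hardt, D. Kinderlehrer, and F.-H. Lin, *Existence and partial regularity of static liquid crystal configurations*, Comm. Math. Phys., 105 (1986).
14. R. Hardt, D. Kinderlehrer, and F.-H. Lin, *Stable defects of minimizers of constrained variational principles*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 5 (1988).
15. R. Hardt and F.-H. Lin, *Mappings minimizing the $L^p$ norm of the gradient*, Comm. Pure Appl. Math., 40 (1987).
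16. R. Hardt and L. Mou, *Harmonic maps with fixed singular sets*, J. Geom. Anal., 2 (1992).
17. F.-H. Lin and C. Wang, *The Analysis of Harmonic Maps and Their Heat Flows*, World Scientific, 2008.
18. S. Łojasiewicz, *Ensembles semi-analytiques*, IHES notes, 1965.
19. C.-C. Poon, *Some new harmonic maps from $B^3$ to $S^2$*, J. Differential Geom., 34 (1991).
20. T. Rivière, *Everywhere discontinuous harmonic maps into spheres*, Acta Math., 175 (1995).
21. M. Rupflin, *Łojasiewicz inequalities for almost harmonic maps near simple bubble trees*, arXiv:2101.05527.
22. R. Schoen and K. Uhlenbeck, *A regularity theory for harmonic maps*, J. Differential Geom., 17 (1982).
23. R. Schoen and K. Uhlenbeck, *Boundary regularity and the Dirichlet problem for harmonic maps*, J. Differential Geom., 18 (1983).
24. L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math., 118 (1983).
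25. Y. Song, L. Xue, X. Yuan, and H. Yue, *Optimization on affine-transversal Hilbert submanifolds: Part I – Theoretical foundations*, arXiv:2607.10861.
26. Y. Song, L. Xue, X. Yuan, and H. Yue, *Optimization on affine-transversal Hilbert submanifolds: Part II – Applications to inextensible elastic rods*, arXiv:2612.46651.
27. A. Waldron, *Łojasiewicz inequalities for maps of the 2-sphere*, arXiv:2312.16686.
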